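# Bayesian Learning of Dependent Singular Events for Robust Verification

Claude

*Autonomous unpublished manuscript*

**Abstract – Verifying an autonomous robot requires rates for events that have never been observed, such as catastrophic failures. The partial-prior estimator of Zhao et al. gives sharp bounds on the posterior mean of one such rate. Applying it to several rates separately amounts to assuming that they are independent a priori. We remove this assumption. For any number of arbitrarily dependent rates, we give explicit bounds that are exact for two rates and otherwise sharp up to a factor that does not grow with the number of rates. We also give a fully polynomial approximation scheme for the sharp bounds, which covers the posterior probability of mission failure, and prove that high-precision computation is NP-hard. With the priors of a published underwater mission, dependence can raise the estimated damage rate a thousandfold.**

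## 1 Introduction

Robots that inspect offshore or nuclear infrastructure must decide during a mission whether it is safe to continue. These decisions are often based on a continuous-time Markov chain (CTMC). Some of its most important transitions represent *singular* events, such as a catastrophic failure or the completion of a one-off task. The evidence about their rates consists of a few prior confidence bounds and a period of operation in which they did not occur.

Zhao et al. [1] developed Bayesian inference using partial priors (BIPP) for this setting. Their Theorem 1 expresses the extreme posterior means of one rate, over all priors with $m$ prescribed interval probabilities, as two $m$-dimensional optimisation problems.

A mission usually has several singular events, and their rates may share causes. The absence of one event is then evidence about the others. Applying BIPP to each rate separately is justified for independent priors, but confidence bounds on individual rates do not imply independence. The recent framework of Salako and Muhammad [2] allows dependence, through an optimisation over all combinations of intervals. The number of combinations is exponential in the number of rates.

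In this paper, we extend the BIPP theorem to any number of rates with unknown dependence, without this exponential cost. Theorem 1 gives explicit bounds, which reduce to the sharp BIPP bounds for one rate. Theorem 2 reaches any relative accuracy in polynomial time, with an additional, exponentially small absolute error for the lower bound. Theorem 3 shows that this absolute error cannot be removed, and that the running time cannot be polynomial in the number of correct digits, unless P = NP.

We first present the estimators and apply them to a robotic mission. We then discuss related work and give the proofs.

## 2 Dependence-robust Bayesian framework

### 2.1 Bayesian learning of several CTMC transition rates

Consider singular transitions with unknown rates $\Lambda_0,\dots,\Lambda_d$. Transition $j$ has been enabled for a total time $t_j>0$ without occurring. All remaining rates are known, or are a priori independent of these. The likelihood is proportional to $l(\lambda)=\exp(-\sum_jt_j\lambda_j)$, so a joint prior $\pi$ gives

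$$\mathbb E_\pi[q(\Lambda)\mid\text{data}]=\frac{\int q\,l\,d\pi}{\int l\,d\pi}.\tag{1}$$

Rate $j$ has thresholds $0\le\epsilon_{j,0}<\dots<\epsilon_{j,m_j}\le\infty$, where $m_j\ge2$. They define the *cells* $I_{j,i}=(\epsilon_{j,i-1},\epsilon_{j,i}]\cap\mathbb R$. Put $M=\sum_jm_j$.

**Definition 1.** Given $\theta_{j,i}>0$ with $\sum_i\theta_{j,i}=1$, a joint prior is *admissible* if

$$\Pr(\Lambda_j\in I_{j,i})=\theta_{j,i}\qquad\text{for all }j,i.\tag{2}$$

Let $\lambda_l$ and $\lambda_u$ be the infimum and supremum of $\mathbb E_\pi[\Lambda_0\mid\text{data}]$ over admissible priors. For $d=0$ these are the bounds of [1, Theorem 1]. We abbreviate $m_0,\epsilon_{0,i},\theta_{0,i},t_0$ to $m,\epsilon_i,\theta_i,t$.

**Definition 2.** The *tail mass* $\kappa_j$ is $\theta_{j,m_j}$ if $\epsilon_{j,m_j}=\infty$, and zero otherwise. The *spread* of rate $j$ is $h_j=t_j(\bar\epsilon_j-\epsilon_{j,1})$, where $\bar\epsilon_j$ is its largest finite threshold.

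Put $\kappa=\sum_{j\ge1}\kappa_j$, and number the rates other than $\Lambda_0$ so that $h_1\ge\dots\ge h_d$. Set $h=h_2$ if $d\ge2$, and $h=0$ otherwise.

### 2.2 Interval Bayesian inference for dependent singular events

For a candidate bound $\mu>0$, define two score vectors by

$$u_i(\mu)=\sup_{x\in I_{0,i}}(x-\mu)e^{-tx},\qquad v_i(\mu)=\sup_{x\in I_{0,i}}(\mu-x)e^{-tx}.\tag{3}$$

The first supremum is the value at the point of $[\epsilon_{i-1},\epsilon_i]$ nearest to $\mu+1/t$. The second is the larger endpoint value, with value zero at infinity. We write $a^+$ and $a^-$ for the nonnegative vectors $\max(a,0)$ and $\max(-a,0)$.

Let $\underline Q_j$ and $\overline Q_j$ be the nondecreasing step functions on $(0,1)$ that take the values $t_j\epsilon_{j,i-1}$ and $t_j\epsilon_{j,i}$, respectively, on consecutive intervals of lengths $\theta_{j,i}$. For a step function $f$, let $f^*$ be its nonincreasing rearrangement. We identify $b\in[0,\infty)^m$ with a step function that takes the value $b_i$ on an interval of length $\theta_i$.

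Positive scores are weighted by

$$G(b)=\int_0^1b^*(s)\exp\Big(-\sum_{j\ge1}\underline Q_j(s)\Big)\,ds.\tag{4}$$

Negative scores are weighted by a second functional $\widehat K$. Put $w=\sum_{i:b_i>0}\theta_i-\kappa$. If $w\le0$, set $\widehat K(b)=0$. Otherwise define, on $(0,w)$,

$$B(s)=\ln b^*(\kappa+s),\qquad R_j(s)=\overline Q_j(1-\kappa_j-s),$$

$$g=(B-R_1)^*,\qquad R=\sum_{j\ge2}R_j,$$

with $R_1=0$ if $d=0$. Let $z$ be the slope of the least concave majorant of $\tau\mapsto\int_0^\tau(g-R)$ on $[0,w]$, and set

$$\widehat K(b)=\int_0^we^{z(s)}\,ds.\tag{5}$$

These functions can be constructed by sorting $O(M)$ steps. Evaluating (4) and (5) therefore takes $O(M\log M)$ arithmetic, exponential and logarithm operations.

**Theorem 1.** *Let $\rho=e^{h^2/8}$ and*

$$\widehat\lambda_l=\inf\{\mu>0:G(v^+(\mu))>\widehat K(v^-(\mu))\},$$

$$\widehat\lambda_u=\sup\{\mu>0:G(u^+(\mu))>\widehat K(u^-(\mu))\}.$$

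*Then, for every $d\ge0$,*

$$\widehat\lambda_l\le\lambda_l\le\rho\,\widehat\lambda_l,\qquad \widehat\lambda_u/\rho\le\lambda_u\le\widehat\lambda_u.\tag{6}$$

*In particular, the bounds are exact for one or two rates. They remain exact after adding any number of rates whose cells are $(0,\epsilon_{j,1}]$ and $(\epsilon_{j,1},\infty)$.*

The proof is in Section 5.1. It also determines when the bounds become uninformative, and yields a closed form when each rate has one confidence bound.

**Corollary 1.** *We have $\lambda_u=\epsilon_m$ if and only if $\theta_m+\kappa\ge1$. We have $\lambda_l=\epsilon_0$ if and only if $\theta_1+\kappa_0+\kappa\ge1$.*

**Corollary 2.** *Suppose every rate has the two cells $(0,\epsilon_{j,1}]$ and $(\epsilon_{j,1},\infty)$, and $\kappa_0+\kappa<1$. Then $\lambda_l=0$ and*

$$\lambda_u=\epsilon_1+\frac1t\,W\!\left(\frac{\kappa_0}{1-\kappa_0-\kappa}\exp\Big(\sum_{j\ge1}t_j\epsilon_{j,1}-1\Big)\right),\tag{7}$$

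*where $W$ is the inverse of $y\mapsto ye^y$ on $[0,\infty)$.*

If all $t_j$ equal $t$ and $t\to\infty$, then (7) tends to $\sum_{j=0}^d\epsilon_{j,1}$. Under independence, the upper bound tends to the rate's own threshold $\epsilon_1$.

### 2.3 Interval Bayesian inference to any accuracy

For large spreads, the factor $\rho$ is unsatisfactory. Our second estimator has no restriction on the spreads. It handles every quantity of the form

$$q(\lambda)=\phi\Big(\sum_{j=0}^dc_j\lambda_j\Big),\qquad \phi(y)=y\quad\text{or}\quad\phi(y)=1-e^{-y},\tag{8}$$

where the $c_j\ge0$ are not all zero. This includes a single rate, a total failure rate, and the probability that some event occurs during further exposure times $c_j$. Let $q_l$ and $q_u$ be the infimum and supremum of (1) over admissible priors. In this subsection all finite input numbers are rational, with total binary length $N$.

**Theorem 2.** *Suppose $\kappa_0+\kappa<1$. Given $\delta\in(0,1)$ and an integer $r\ge1$, a deterministic algorithm computes $\tilde q_l$ and $\tilde q_u$ with*

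$$|\tilde q_l-q_l|\le\delta q_l+2^{-r},\qquad|\tilde q_u-q_u|\le\delta q_u,$$

*in time polynomial in $N$, $1/\delta$ and $r$.*

When $q$ is a single rate, Corollary 1 settles the excluded case: the bounds are $\epsilon_0$ and $\epsilon_m$.

**Theorem 3.** *Unless $\mathrm P=\mathrm{NP}$, the following hold even when all $m_j=3$, all $t_j=1$ and $\kappa_0+\kappa=1/2$.*

1. *Neither $\lambda_l$ nor $\lambda_u$ can be computed within $2^{-r}$ in time polynomial in $N$ and $r$, even if all finite thresholds are at most 2.*
2. *No polynomial-time algorithm computes $\ln\lambda_l$ within an additive constant on instances with $\lambda_l>0$.*

These theorems are proved in Sections 5.2 and 5.3.

## 3 Results: dependence in a robotic mission

In the mission of [1], an underwater vehicle cleans mooring chains. Successful cleaning and catastrophic damage are singular transitions out of the same state. We use the published priors, without their random perturbations.

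| Rate | Thresholds | Cell probabilities |
|---|---|---|
| Damage, $\Lambda_0$ | $0,\ 10^{-8},\ 10^{-7},\ \infty$ | $0.88,\ 0.10,\ 0.02$ |
| Cleaning, $\Lambda_1$ | $0,\ 0.12,\ 0.9,\ \infty$ | $0.10,\ 0.85,\ 0.05$ |

Suppose neither event occurs during 100 time units of cleaning. The one-rate BIPP upper bound for damage is at most

$$\frac{10^{-7}+0.02/(100e)}{0.98\,e^{-10^{-5}}}<7.6\times10^{-5}.$$

Theorem 1 is exact for these two rates. Up to negligible terms, its comparison changes sign when $0.02e^{-100\mu-1}/100=0.08\mu e^{-12}$, which gives $\lambda_u\approx0.076$.

An explicit prior confirms this gap. Put mass $0.02$ at $(0.09,\zeta)$ and mass $0.08$ at $(10^{-8},0.12)$. Complete (2) with cleaning rates of at least $0.9$. As $\zeta\downarrow0$, the limiting posterior mean damage rate is at least

$$\frac{0.09}{1+4e^{-3}+45e^{-81}}>0.075.$$

This prior says that the conditions in which cleaning is hardest are also the most dangerous. Prolonged failure to clean is then a warning, which separate estimation misses.

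With the same priors and unsuccessful attempts on 20 chains, Corollary 1 gives $\lambda_u=\infty$. A finite bound then requires more prior information.

Theorem 1 is also nearly exact for many rare failure modes. For 100 modes with three cells each and $t_j\bar\epsilon_j\le0.1$, it gives $\rho<1.0013$ without enumerating the $3^{100}$ combinations of cells.

## 4 Discussion & Conclusions

The reduction of interval-probability constraints to discrete priors predates BIPP; see Moreno and Cano [3]. Salako and Muhammad give an explicit solution for a Bernoulli reliability problem [4] and a general fixed-point characterisation [2]. The case $d=0$ of Theorem 1 is essentially an instance of that characterisation. Replacing a ratio by a signed expectation, as in (3), is the linearisation of Dinkelbach [5] and Lavine [6].

Priors with prescribed marginals, or prescribed probabilities of overlapping sets, were studied in [7, 8]. The closest general result is [2, Proposition 2.3], which covers constraints such as (2) on a compact domain. It shows that extremal priors have few atoms, but its optimisation ranges over all $\prod_jm_j$ product cells. To our knowledge, Theorems 1 and 2 are the first guarantees for this posterior problem whose cost is polynomial in the number of rates.

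After linearisation, our problem is a multimarginal transport problem. Altschuler and Boix-Adserà [9] solve such problems with constant-rank costs to additive error $\varepsilon$, in time polynomial in $1/\varepsilon$. A direct application to (1) needs an error smaller than the denominator, which can be doubly exponentially small in $N$. Lemma 2 below overcomes this obstacle. It shows that the extreme posterior means tolerate a small relative error in the *log*-likelihood, although individual posterior means need not.

Several tools come from other fields. Convex-order bounds and nearly constant sums are established topics in risk aggregation [10, 11], and Lemma 1 uses the swap behind the rearrangement algorithm [12]. Theorem 2 uses the rounding of dynamic programmes [13], linear programmes over their states (cf. [14]), and a simple form of objective compression (cf. [15]). Theorem 3 transfers to posterior bounds the known difficulty of making a sum constant [16].

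Our results have three limitations. They require zero observed occurrences of the dependent events. As with BIPP, the intervals enclose posterior expectations and need not contain the true rates. Finally, we have not implemented the algorithm of Theorem 2, whose linear programmes may be too large for use on board a robot.

## 5 Methods

### 5.1 Explicit estimator proofs

A *coupling* is a random vector $J=(J_0,\dots,J_d)$ with $\Pr(J_j=i)=\theta_{j,i}$. Write $\underline X_j=t_j\epsilon_{j,J_j-1}$ and $\overline X_j=t_j\epsilon_{j,J_j}$. With $e^{-\infty}=0$, define

$$K(b)=\min_J\mathbb E\Big[b_{J_0}e^{-\sum_{j\ge1}\overline X_j}\Big].$$

The first step is to show that positive and negative scores can be optimised simultaneously.

**Proposition 1.** *For $b\ge0$, we have $G(b)=\max_J\mathbb E[b_{J_0}e^{-\sum_{j\ge1}\underline X_j}]$. If $w\le0$ then $K(b)=0$, and otherwise*

$$K(b)=\min\int_0^w\exp\Big(B-\sum_{j\ge1}Y_j\Big),\tag{9}$$

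*where each $Y_j$ ranges over the rearrangements of $R_j$. Moreover, if $f$ is bounded and continuous and $a_i=\sup_{I_{0,i}}f$, then*

$$\sup_\pi\mathbb E_\pi\Big[f(\Lambda_0)e^{-\sum_{j\ge1}t_j\Lambda_j}\Big]=G(a^+)-K(a^-).\tag{10}$$

*Proof.* Denote the claimed value of $K(b)$ by $K'(b)$. The minimum in (9) exists because it is a finite linear programme in the joint distribution of the steps.

*Positive scores.* For nonnegative random variables $V_0,\dots,V_d$,

$$\mathbb E\prod_jV_j=\int_{y\ge0}\Pr(V_j>y_j\text{ for all }j)\,dy\le\int_{y\ge0}\min_j\Pr(V_j>y_j)\,dy.$$

Equality holds if all $V_j$ are nonincreasing functions of one uniform variable. Hence $\mathbb E[b_{J_0}e^{-\sum\underline X_j}]\le G(b)$ for every coupling.

*Negative scores.* We show that every coupling has $\mathbb E[b_{J_0}e^{-\sum\overline X_j}]\ge K'(b)$. Assume $w>0$, and realise $J$ on $(0,1)$ with Lebesgue measure. Let $A$ be the set where $b_{J_0}>0$ and $\overline X_j<\infty$ for all $j\ge1$. For $y\ge0$, the union bound gives

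$$|A\cap\{b_{J_0}>y\}|\ge\Pr(b_{J_0}>y)-\kappa.$$

In particular, $|A|\ge w$. Choose $A'\subseteq A$ of measure $w$ on which $b_{J_0}$ is largest. Then

$$|A'\cap\{b_{J_0}>y\}|\ge|\{e^B>y\}|,\qquad|A'\cap\{\overline X_j>y\}|\le|\{R_j>y\}|.$$

Thus, on $A'$, the function $b_{J_0}$ is at least a rearrangement of $e^B$, and each $\overline X_j$ is at most a rearrangement of $R_j$. The integral over $A'$ is therefore at least $K'(b)$.

*Simultaneous attainment.* Fix $a\in\mathbb R^m$, and put $b=a^-$ and $p=\sum_{a_i<0}\theta_i$. On $(0,1)$, arrange $J_0$ so that $a_{J_0}$ is nonincreasing, and arrange every other $J_j$ in nondecreasing order. The positive scores contribute exactly $G(a^+)$. They lie in $(0,1-p)$, so we may freely rearrange $J_1,\dots,J_d$ within $(1-p,1)$.

On that interval, $\overline X_j=\infty$ on a set of measure $\min(\kappa_j,p)$. If $p\le\kappa$, these sets can be arranged to cover the interval, and the negative scores contribute zero.

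If $p>\kappa$, arrange these sets to partition $(1-\kappa,1)$. For each $j$, place the largest finite values of $\overline X_j$, of total measure $w=p-\kappa$, on $(1-p,1-\kappa)$. Use its remaining values to fill the rest of $(1-\kappa,1)$. On $(1-p,1-\kappa)$, the functions $b_{J_0}$ and $\overline X_j$ have the distributions of $e^B$ and $R_j$. Arrange them as in a minimiser of (9). The negative scores then contribute $-K'(a^-)$.

Taking $a\ge0$ or $a\le0$ proves the formulae for $G$ and $K$.

Finally, the supremum of the integrand of (10) on the product cell indexed by $J$ is

$$a_{J_0}^+e^{-\sum\underline X_j}-a_{J_0}^-e^{-\sum\overline X_j}.$$

A prior can put the mass of each product cell at a point arbitrarily close to optimal. Maximising over couplings gives (10). ∎

**Lemma 1.** *Let $Y_1,\dots,Y_k$ be finitely valued random variables, each taking values in an interval of length $h$. There is a joint distribution with the same marginals under which their sum takes values in an interval of length $h$.*

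*Proof.* Choose a joint distribution minimising $\mathbb E(\sum Y_j)^2$. Suppose two atoms $y,y'$ have sums differing by $D>h$, with $y$ having the larger sum. Some coordinate has $0<\beta=y_j-y_j'\le h$. Swap this coordinate between equal small masses of the two atoms. The marginals are preserved, and the sum of the two squared sums changes by $-2\beta(D-\beta)<0$. This contradicts minimality. ∎

For step functions on $(0,w)$, put $T_\tau(f)=\int_0^\tau f^*=\max_{|A|=\tau}\int_Af$. This is concave in $\tau$ and subadditive in $f$. Write $f_1\prec f_2$ if $T_\tau(f_1)\le T_\tau(f_2)$ for all $\tau$, with equality at $\tau=w$. We use three classical facts.

- **Convex order** [17, Section 3.A]. If $f_1\prec f_2$, then $\int\psi(f_1)\le\int\psi(f_2)$ for every convex $\psi$. There are also random variables $U,V$, each uniform on $(0,w)$, with $\mathbb E[f_2(V)\mid U]=f_1(U)$.
- **Rearrangement** [18]. We have $f_1^*-f_2^*\prec f_1-f_2$.
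- **Hoeffding's lemma** [19]. If $X$ takes values in an interval of length $h$, then $\mathbb Ee^{-X}\le e^{h^2/8}e^{-\mathbb EX}$.

**Proposition 2.** *For every $b\ge0$, we have $\widehat K(b)\le K(b)\le\rho\widehat K(b)$.*

*Proof.* Assume $w>0$, since otherwise all three terms vanish.

For the first inequality, let $Z=B-\sum Y_j$ be as in (9). The rearrangement inequality and subadditivity give

$$\int_0^\tau g\le T_\tau(B-Y_1)\le T_\tau(Z)+\int_0^\tau R,$$

with equality at $\tau=w$. Thus $T_\tau(Z)$ is a concave majorant of $\int_0^\tau(g-R)$ with the same endpoint values. It follows that $z\prec Z$, so $\int e^z\le\int e^Z$.

For the second inequality, put $\gamma=g-z$. This function is nonincreasing wherever $z$ is constant. At a jump $\tau$ of $z$, the majorant touches the function it majorises. Comparing their one-sided slopes gives

$$\gamma(\tau-)\ge R(\tau-)\ge R(\tau+)\ge\gamma(\tau+).$$

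Hence $\gamma$ is nonincreasing throughout. The definition of $z$ also gives $\int_0^\tau\gamma\le\int_0^\tau R$, with equality at $w$. Thus $\gamma\prec R$.

Choose uniform $U,V$ with $\mathbb E[R(V)\mid U]=\gamma(U)$. Since $g$ is obtained by sorting the steps of $B-R_1$, there is a pair $(B',Y_1)$ of step functions of $U$, distributed as $(B,R_1)$, with $B'-Y_1=g(U)$.

Condition on a step of $U$ on which $B'$, $Y_1$ and $z$ are constant. Apply Lemma 1 to the conditional distributions of $R_j(V)$ for $j\ge2$, each of which lies in an interval of length $h$. The resulting variables $Y_j$ have a sum with conditional mean $\gamma(U)$, confined to an interval of length $h$.

Doing this on every step preserves the distribution of each $R_j(V)$. Equation (9) and Hoeffding's lemma now give

$$K(b)\le w\,\mathbb E\,e^{B'-\sum_{j\ge1}Y_j}\le\rho\,w\,\mathbb E\,e^{g(U)-\gamma(U)}=\rho\widehat K(b).\qquad∎$$

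**Proof of Theorem 1.** The denominator of (1) is positive for every prior. Applying (10) to the two functions in (3) therefore gives

$$\begin{aligned}\lambda_u>\mu&\iff G(u^+(\mu))>K(u^-(\mu)),\\ \lambda_l<\mu&\iff G(v^+(\mu))>K(v^-(\mu)).\end{aligned}\tag{11}$$

As $\widehat K\le K$, we obtain $\widehat\lambda_l\le\lambda_l$ and $\lambda_u\le\widehat\lambda_u$.

Being extrema over couplings, $G$ and $K$ are nondecreasing and positively homogeneous. From (3),

$$u^+(\mu/\rho)\ge u^+(\mu),\qquad u^-(\mu/\rho)\le u^-(\mu)/\rho.$$

If $G(u^+(\mu))>\widehat K(u^-(\mu))$, Proposition 2 gives

$$G(u^+(\mu/\rho))>\widehat K(u^-(\mu))\ge K(u^-(\mu))/\rho\ge K(u^-(\mu/\rho)).$$

By (11), $\lambda_u>\mu/\rho$. Hence $\lambda_u\ge\widehat\lambda_u/\rho$.

Likewise, $v^+(\rho\mu)\ge\rho v^+(\mu)$ and $v^-(\rho\mu)\le v^-(\mu)$. If $G(v^+(\mu))>\widehat K(v^-(\mu))$, then

$$G(v^+(\rho\mu))>\rho\widehat K(v^-(\mu))\ge K(v^-(\rho\mu)).$$

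Thus $\lambda_l<\rho\mu$, which proves $\lambda_l\le\rho\widehat\lambda_l$. ∎

### 5.2 Approximation scheme proofs

Use the coordinates $x_j=t_j(\lambda_j-\epsilon_{j,0})$, keeping the notation $I_{j,i}$ for the transformed cells. The first cells now start at zero, and the likelihood is proportional to $e^{-S}$, where $S(x)=\sum_jx_j$. Also $q=\phi(Y)$, where $Y(x)=y_0+\sum_jc_j'x_j$ has nonnegative coefficients. Since $\phi$ is increasing and concave with $\phi(0)=0$,

$$\sigma q(x)\le q(\sigma x)\le q(x)\qquad(0\le\sigma\le1).\tag{12}$$

The couplings form a polytope defined by nonnegativity and $M$ equations with 0–1 coefficients. Let $D$ be the least common denominator of the $\theta_{j,i}$. By Cramer's rule, every nonzero coordinate of a vertex is at least $\nu=1/(D\,M!)$.

**Lemma 2 (stability).** *Suppose all cells are bounded. Let $\delta,\xi\in(0,1/2]$, and choose $L\ge1$ with $e^{-L}\sup q\le\nu\xi$. Put $s_0=16L/\delta$ and $\eta=\delta/(16s_0)$. For $k=1,2$, let $S_k$ be measurable with $|S_k-S|\le\eta(1+S)$, and define*

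$$\mathcal E_k(\pi)=\frac{\int qe^{-S_k}\,d\pi}{\int e^{-S_k}\,d\pi}.$$

*Then, over admissible priors,*

$$\sup\mathcal E_2\ge(1-\delta)\sup\mathcal E_1-2\xi,\qquad\inf\mathcal E_2\le(1+\delta)\inf\mathcal E_1+3\xi.$$

*Proof.* Suppose $\mathcal E_1(\pi)=\mu$. In each product cell of positive mass, choose a point where $(q-\mu)e^{-S_1}$ is at least its conditional mean. Maximise the resulting linear function over the couplings supported on these cells. An optimal vertex gives an admissible prior with $\mathcal E_1\ge\mu$. The symmetric argument gives one with $\mathcal E_1\le\mu$. It is therefore enough to start from a discrete prior $\pi$ whose atoms all have mass at least $\nu$.

Let $s$ be the least value of $S$ on its atoms, and put $\Delta=4\eta(1+s)+2L$. We use the following observation.

> If a prior has an atom $x^0$ of mass at least $\nu$ with $S(x^0)\le s$, then conditioning on $\{S\le S(x^0)+\Delta\}$ changes each $\mathcal E_k$ by at most $\xi$.

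Indeed, every excluded point satisfies

$$S_k(x)-S_k(x^0)\ge(1-\eta)\Delta-2\eta(1+s)\ge L.$$

The excluded posterior mass is thus at most $e^{-L}/\nu$, which proves the observation. Call an atom of $\pi$ *near* if it has $S\le s+\Delta$.

*Case 1: $s\le s_0$.* Here $\Delta\le\delta/2+2L$, so near atoms have $1+S\le2s_0$. On these atoms $|S_1-S_2|\le4\eta s_0=\delta/4$. The two posterior means conditioned on near atoms are therefore within a factor $e^{\delta/2}$. By the observation,

$$(1-\delta)\mathcal E_1(\pi)-2\xi\le\mathcal E_2(\pi)\le(1+\delta)\mathcal E_1(\pi)+3\xi.$$

*Case 2: $s>s_0$.* Now $\Delta\le8\eta s+\delta s/8\le\delta s/4$. For any near atom $x^*$, the point $x'=(1-\delta)x^*$ satisfies

$$S(x')+\Delta\le s-\delta s+2\Delta<s.$$

Move mass $\nu$ from $x^*$ to $x'$, and restore (2) one coordinate at a time. If $x_j'$ lies in a lower cell than $x_j^*$, choose mass $\nu$ whose $j$th coordinate originally lay in that lower cell, and raise this coordinate to $x_j^*$. Such mass exists because every cell has probability at least $\nu$. It is disjoint from the moved mass.

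The new prior $\pi'$ is admissible. The repairs only increase $S$, so all its mass outside $x'$ has $S\ge s$. The observation gives $|\mathcal E_2(\pi')-q(x')|\le\xi$.

By the observation applied to $\pi$, some near atom has $q(x^*)\ge\mathcal E_1(\pi)-\xi$. For that choice, (12) gives $\mathcal E_2(\pi')\ge(1-\delta)\mathcal E_1(\pi)-2\xi$. Some near atom also has $q(x^*)\le\mathcal E_1(\pi)+\xi$. That choice gives $\mathcal E_2(\pi')\le\mathcal E_1(\pi)+2\xi$.

Taking the supremum and infimum over $\pi$ completes the proof. ∎

**Proof of Theorem 2.** Fix $\delta,\xi\in(0,1/2]$. Here "polynomial" means polynomial in $N$, $1/\delta$ and $\log(1/\xi)$.

*Step 1: truncate the cells.* Choose $A\ge1$ as the maximum of $1$, $y_0$ and the $c_j'$, so that $q\le A(1+S)$. Let $H$ be the sum over all coordinates of their largest finite thresholds. By the union bound, every admissible prior satisfies

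$$\int e^{-S}\,d\pi\ge(1-\kappa_0-\kappa)e^{-H}.$$

Replace every infinite threshold by an integer $X>H$. The map $x_j\mapsto\min(x_j,X)$ takes the original admissible priors onto the new ones. Any point it changes has $S\ge X$ both before and after the change. The denominator of a posterior mean therefore changes by at most $e^{-X}$, and its numerator by at most $A(1+X)e^{-X}$. The mean changes by at most

$$\frac{2A(1+(d+1)X)e^{H-X}}{1-\kappa_0-\kappa}.$$

Choose $X$, with polynomially many bits, so that this is at most $\xi$. In the truncated instance, $L$ and $1/\eta$ in Lemma 2 can be taken polynomial.

*Step 2: round the two sums.* Let $\mathrm{fl}$ denote rounding down to

$$\mathbb F=\{0\}\cup\{n2^k:n,k\in\mathbb Z,\ 2^\ell\le n<2^{\ell+1},\ |k|\le k_{\max}\}.$$

For $0\le y\le2^{k_{\max}}$, the rounding error is at most $2^{-\ell}y+2^{\ell-k_{\max}}$. Start from $(\tilde S,\tilde Y)=(0,y_0)$ and, for $j=0,\dots,d$, update

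$$\tilde S\leftarrow\mathrm{fl}(\tilde S+\mathrm{fl}(x_j)),\qquad\tilde Y\leftarrow\mathrm{fl}(\tilde Y+c_j'\,\mathrm{fl}(x_j)).\tag{13}$$

Each sum undergoes $2(d+1)$ roundings. Take $2^\ell$ of order $(d+1)/\eta$ and a sufficiently large polynomial $k_{\max}$. Then $|\mathbb F|$ is polynomial, no overflow occurs, and the final values satisfy

$$0\le S-\tilde S\le\eta(1+S)/2,\qquad0\le Y-\tilde Y\le\delta Y+\xi.$$

For each final state $f=(\tilde S,\tilde Y)$, compute a dyadic rational $q_f$ within $\xi$ of $\phi(\tilde Y)$. Also compute integers $\omega_f>0$ and $k_f$, with polynomially many bits, such that

$$|\ln(\omega_f2^{-k_f})+\tilde S|\le\eta/2.$$

The *rounded problem* assigns the value $q_f$ and likelihood $\omega_f2^{-k_f}$ to every point with final state $f$. As $\phi$ is concave and 1-Lipschitz, $|q_f-q(x)|\le\delta q(x)+2\xi$ at such points.

Apply Lemma 2 in both directions, to $S$ and the rounded negative log-likelihood. Together with Step 1, this shows that the rounded bounds are within $O(\delta q_l+\xi)$ and $O(\delta q_u+\xi)$ of the true bounds, with absolute constants.

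*Step 3: represent priors by flows.* Form a layered graph whose nodes are the states of (13). In layer $j$, each state has an outgoing arc for every pair $(i,y)$ with $y\in\mathrm{fl}(I_{j,i})$. Consider unit flows from the initial state that carry total flow $\theta_{j,i}$ on the arcs of layer $j$ with label $i$. They form a polytope of polynomial description length.

Every admissible prior induces such a flow. Conversely, decompose such a flow into paths, and choose for each arc a point of its cell with the specified rounding. This gives an admissible prior.

Let $p_f$ be the flow into final state $f$. For dyadic $\mu$, the rounded upper bound exceeds $\mu$ exactly when some vertex of the polytope makes

$$\sum_fp_f(q_f-\mu)\omega_f2^{-k_f}\tag{14}$$

positive. The rounded lower bound is below $\mu$ exactly when some vertex makes it negative.

*Step 4: compress the exponents.* The numbers $2^{-k_f}$ may be too long to write out. Multiply (14) by a common denominator of the numbers $(q_f-\mu)\omega_f$, turning them into integers. Choose a polynomial $P$ such that these integers have absolute value at most $2^P$, and each vertex has a common denominator at most $2^P$.

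Sort the $k_f$, and split them into groups at every gap of at least $2P+1$. At a vertex, a group with largest exponent $k$ contributes either zero or at least $2^{-P-k}$ in absolute value. All later groups together contribute at most $2^{-P-k-1}$ in absolute value. The first nonzero group therefore determines the sign.

Shrink every such gap to $2P+1$, and shift the smallest exponent to zero. This preserves the sign at every vertex, and all coefficients now have polynomial length. Linear programming decides both sign questions in polynomial time. Bisection then finds the rounded bounds within $\xi$.

*Step 5: choose the tolerances.* Let $x^\circ$ be the vector of upper endpoints of the first cells. Some admissible prior is supported on $\{x\ge x^\circ\}$, so $q_u\ge q(x^\circ)\ge2^{-\mathrm{poly}(N)}$. Reduce $\delta$ by a constant factor, and take $\xi$ to be a sufficiently small constant times $\min(2^{-r},\delta2^{-\mathrm{poly}(N)})$. This gives the stated errors and running time. ∎

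### 5.3 Hardness proof

**Proof of Theorem 3.** We reduce from the NP-complete problem Partition [20]: given positive integers $n_1,\dots,n_d$, decide whether $\sum_j\pm n_j=0$ for some choice of signs. Put $C=\sum_jn_j$, and let $\alpha>0$.

Set all $t_j=1$. Give $\Lambda_0$ the thresholds $0,1,2,\infty$ and equal cell probabilities. For $j\ge1$, use the thresholds $0,2\alpha n_j,4\alpha n_j,\infty$ with probabilities

$$\frac{11}{12}-\frac1{6d},\qquad\frac1{12},\qquad\frac1{6d}.$$

Then $\kappa_0=1/3$ and $\kappa=1/6$. For $j\ge1$, the function $\underline Q_j$ vanishes on $(0,3/4)$. Hence $G(b)=\sum_ib_i/3$ whenever $b$ has at most two nonzero entries.

If $b$ has just one nonzero entry $b_i$, then $w=1/6$, and $R_j$ takes the values $4\alpha n_j$ and $2\alpha n_j$ on equal lengths. By (9),

$$K(b)=\frac{b_i\Omega}{6},\qquad\Omega=e^{-3\alpha C}\min\mathbb Ee^{-Z},\qquad Z=\alpha\sum_j\sigma_jn_j.$$

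The minimum is over random signs $\sigma_j$ with uniform marginals. In particular, $\mathbb EZ=0$ and $e^{-3\alpha C}\le\Omega\le1$.

In a yes-instance, mixing a solution equally with its negative gives $\Omega=e^{-3\alpha C}$. In a no-instance, $|Z|\ge\alpha$ always.

For $0<\mu\le2/5$, we have $v(\mu)=(\mu,-(2-\mu)e^{-2},0)$. Thus (11) gives

$$\lambda_l=\frac{2\Omega}{2e^2+\Omega}.\tag{15}$$

For $1<\mu\le2$, we have $u(\mu)=(-(\mu-1)e^{-1},(2-\mu)e^{-2},e^{-\mu-1})$. Hence

$$\lambda_u>\mu\iff F(\mu):=\frac{2\big((2-\mu)e^{-1}+e^{-\mu}\big)}{\mu-1}>\Omega.$$

For part 1, take $\alpha=1/(4C)$. The function $F$ is decreasing, with $F(3/2)>1$ and $F(2)<e^{-3/4}$. Therefore $\lambda_u\in(3/2,2)$ and $\Omega=F(\lambda_u)$. Together with (15), this makes $\Omega$ a Lipschitz function of either bound, with an absolute Lipschitz constant.

For $|y|\le1/4$, we have $e^{-y}\ge1-y+y^2/4$. Every no-instance therefore has

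$$\Omega\ge e^{-3/4}\Big(1+\frac1{64C^2}\Big).$$

Thus $O(1+\log C)$ correct binary digits of either bound decide Partition.

For part 2, use $e^{-y}+y\ge|y|$. Every no-instance has $\mathbb Ee^{-Z}\ge\alpha$, so $\Omega\ge\alpha e^{-3\alpha C}$. By (15), $\ln\lambda_l$ differs from $\ln\Omega$ by a bounded amount. For a sufficiently large constant $\alpha$, a constant-error approximation of $\ln\lambda_l$ decides Partition. ∎

## Supplementary Methods: Corollary proofs

**Proof of Corollary 1.** By (4) and Proposition 1, $G(b)>0$ exactly when $b\ne0$, and $K(b)>0$ exactly when $\sum_{b_i>0}\theta_i>\kappa$.

For $\epsilon_{m-1}<\mu<\epsilon_m$, the last entry of $u(\mu)$ is positive and all others are negative. If $1-\theta_m\le\kappa$, then (11) gives $\lambda_u>\mu$ for every such $\mu$, so $\lambda_u=\epsilon_m$. Otherwise $K(u^-(\mu))$ is positive and nondecreasing, while $G(u^+(\mu))\to0$ as $\mu\uparrow\epsilon_m$. Then $\lambda_u<\epsilon_m$.

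For $\epsilon_0<\mu<\epsilon_1$, only the first entry of $v(\mu)$ is positive, and the negative entries have total probability $1-\theta_1-\kappa_0$. If this is at most $\kappa$, then (11) gives $\lambda_l=\epsilon_0$. Otherwise, as $\mu\downarrow\epsilon_0$, the value $K(v^-(\mu))$ stays bounded away from zero while $G(v^+(\mu))\to0$. Then $\lambda_l>\epsilon_0$. ∎

**Proof of Corollary 2.** Corollary 1 gives $\lambda_l=0$. For $\mu>\epsilon_1$,

$$u(\mu)=\big(-(\mu-\epsilon_1)e^{-t\epsilon_1},\ e^{-t\mu-1}/t\big).$$

For $j\ge1$, the function $\underline Q_j$ vanishes on $(0,\kappa_0)$, and $R_j$ is the constant $t_j\epsilon_{j,1}$. By (9) and (11), $\lambda_u>\mu$ exactly when

$$\frac{\kappa_0}{t}e^{-t\mu-1}>(1-\kappa_0-\kappa)(\mu-\epsilon_1)\exp\Big(-t\epsilon_1-\sum_{j\ge1}t_j\epsilon_{j,1}\Big).$$

Substituting $y=t(\mu-\epsilon_1)$ and solving for equality gives (7). ∎
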